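# The worst-case loss of compressing a two-layer ReLU network, in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well every two-layer ReLU network with $N$ neurons can be approximated by one with $M<N$ neurons. The networks have no biases, the input is standard Gaussian in $\mathbb R^d$, and the loss is the mean squared error. The target has unit weight vectors and scaling coefficients of average magnitude at most one, while the coefficients of the compressed network are unrestricted. Let $K$ be the least integer with $\binom{K+d-1}{K}>M$, and let $J=K(K+d-2)/(d-1)$. We prove that the worst-case loss is of order $(1/M-1/N)J^{-3/2}$, with universal constants, for all $N>M\ge1$ and $d\ge2$. This joins the dimension-free rate of Maurey and Barron to the faster rate known in fixed dimension. When $d\to\infty$, $\log M\gg\log^2d$ and $M/N$ stays away from one, we also find the leading constant, which is $1/(3\pi\sqrt{2\pi})$. Both upper bounds are attained by keeping $M$ of the original neurons and refitting their coefficients.

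## I. Introduction

A trained neural network is often too wide for the device that has to run it, and many procedures replace it by a narrower one [2]. To judge them, one needs to know the best guarantee that any procedure could give. Amani, Bombari, Mondelli, Pukdee and Rini [1] raised this problem:

> *How small can the loss be made, for every network with $N$ neurons, by a network with $M<N$ neurons?*

They studied two-layer targets with i.i.d. weights, for which compression reduces to a deterministic mean-field problem. For arbitrary targets, two answers are classical. The loss is $O(1/M)$ in every dimension, and it is $O(M^{-1-3/(d-1)})$ when the dimension $d$ is fixed. These bounds leave open the true loss when $d$ and $M$ are both large.

**Main contributions.** We answer the question for bias-free two-layer ReLU networks with Gaussian inputs and squared loss. Let $\mathcal E(N,M,d)$ be the worst-case loss over targets whose scaling coefficients have average magnitude at most one. Define

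$$B_k=\binom{k+d-1}{k},\quad J_k=\frac{k(k+d-2)}{d-1},\quad K=\min\{k:B_k>M\},\quad J=J_K. \tag{1}$$

Theorem 1 shows that, for all $N>M\ge1$ and $d\ge2$,

$$\mathcal E(N,M,d)\asymp\Big(\frac1M-\frac1N\Big)J^{-3/2},$$

with universal constants. In particular, for $N\ge2M$ the rate $1/M$ is the right one exactly when $M$ is at most polynomial in $d$.

Theorem 2 is our main result. If $d\to\infty$, $\log M\gg\log^2d$ and $\limsup M/N<1$, then

$$\mathcal E(N,M,d)=\frac{1+o(1)}{3\pi\sqrt{2\pi}}\Big(\frac1M-\frac1N\Big)J^{-3/2}.$$

There is no upper restriction on $M$. Hence the best constant in the fixed-dimension rate is asymptotic to $\frac{e^3}{3\pi\sqrt{2\pi}}\,d^{-3/2}$ as $d\to\infty$ (Corollary 1).

The upper bounds use only pruning and refitting. Thus, in the regime of Theorem 2, the freedom to move the weight vectors does not improve the worst-case guarantee, even by a constant factor.

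**Related work.** The rate $1/M$ is due to Maurey [3] and Barron [4]. Makovoz [5] improved it in fixed dimension. The optimal fixed-dimension exponent comes from work on zonoids [6], [7], [9] and from Siegel and Xu [8]. For unrestricted coefficients, a fixed-dimension lower bound can be obtained from cubature on the sphere [10]. These upper and lower bounds match at best up to factors that depend on $d$. We know of no earlier determination of the order uniformly in $d$, or of the constant in Theorem 2. Recent compression guarantees for deeper networks appear in [18], [19].

Our upper bound is an application of volume sampling [12], [13], in the form used for kernel interpolation in [14]. The spectral tail that it involves also governs approximation by linear methods [11]. The main new work is in the lower bounds. They use the tensor description of a network [15] and rank bounds for squared kernels, an idea that underlies the Schur product technique of [16], [17].

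**Notation.** We write $[n]=\{1,\dots,n\}$. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|_{\mathsf F}$ and $\|\cdot\|_{\rm op}$. On the unit sphere $\mathcal S^{d-1}$, the norm $\|\cdot\|_p$ refers to the uniform probability measure, and $\Delta$ is the Laplace–Beltrami operator. For a signed measure $\rho$, we write $\rho(\phi)=\int\phi\,d\rho$. The positive constants $c,C$, and those implicit in $\asymp$, are universal unless stated otherwise.

## II. Problem formulation

The target network $\mathsf W$ and the compressed network $\mathsf V$ compute

$$f_{\mathsf W}(x)=\frac1N\sum_{n\in[N]}a_n\sigma(\langle w_n,x\rangle),\qquad f_{\mathsf V}(x)=\frac1M\sum_{m\in[M]}b_m\sigma(\langle v_m,x\rangle),$$

where $w_n,v_m\in\mathcal S^{d-1}$ and $a_n,b_m\in\mathbb R$. The loss is $L(\mathsf V,\mathsf W)=\mathbb E(f_{\mathsf W}(X)-f_{\mathsf V}(X))^2$. The following assumptions hold throughout.

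- *Assumption (A-$x$):* $X\sim\mathcal N(0,I_d)$, with $d\ge2$.
- *Assumption (A-$\sigma$):* $\sigma(t)=\max(t,0)$.
- *Assumption (A-$a$):* $\frac1N\sum_n|a_n|\le1$.

Our object of study is

$$\mathcal E(N,M,d)=\sup_{\mathsf W}\inf_{\mathsf V}L(\mathsf V,\mathsf W).$$

Assumption (A-$a$) only fixes the scale. In contrast with [1], the target is not random and the $b_m$ are not bounded. The quantity $\mathcal E$ is nondecreasing in $N$, and we denote its limit by $\mathcal E(\infty,M,d)$. This limit is the squared $M$-neuron approximation error of the Barron ball, that is, of the closed symmetric convex hull of the neurons.

The Hermite expansion is an isometry that sends a ridge function $h(\langle v,\cdot\rangle)$ to the sequence of tensors $(\hat h_sv^{\otimes s})_{s\ge0}$. For ReLU, the numbers $c_s=\hat\sigma_s^2$ are given in [1, Lemma 2]. One has $c_0=1/(2\pi)$, $c_1=1/4$, $c_s=0$ for odd $s\ge3$, and, for even $s\ge2$,

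$$c_s=\frac{((s-3)!!)^2}{2\pi\,s!}\sim\gamma s^{-5/2},\qquad \sum_{s>S}c_s\sim\frac\gamma3S^{-3/2},\qquad\gamma=\frac1{\pi\sqrt{2\pi}}. \tag{2}$$

We identify a network with an atomic signed measure $\rho$ on the sphere. With $g(t)=\sum_sc_st^s$ and $T_s(\rho)=\int v^{\otimes s}d\rho$, its squared $L_2$ norm is

$$\|\rho\|^2=\iint g(\langle v,v'\rangle)\,d\rho(v)\,d\rho(v')=\sum_sc_s\|T_s(\rho)\|_{\mathsf F}^2.$$

Finally, $B_k=\prod_{i=1}^{d-1}(1+k/i)$. For $k\ge j\ge1$, this gives

$$\frac{B_k}{B_j}\ge\max\Big\{\frac{k+1}{j+1},\ \Big(\frac{j+k}{2j}\Big)^{\min(j,d-1)}\Big\}. \tag{3}$$

The standard binomial estimates give, for $k\ge0$,

$$1+\frac k{d-1}\le B_k^{1/(d-1)}\le e\Big(1+\frac k{d-1}\Big). \tag{4}$$

## III. Harmonic expansion of the kernel

We use standard facts on spherical harmonics [20]. Let $\Pi_k$ be the projection onto the harmonics of degree $k$, and let $n_k$ be its rank. Then $n_k+n_{k-2}+\dots=B_k$, and $-\Delta$ acts on these harmonics as $(d-1)J_k$. The kernel of $\Pi_k$ is $n_kG_k(\langle v,v'\rangle)$, where the Gegenbauer polynomial $G_k$ satisfies

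$$\max_{[-1,1]}|G_k|=G_k(1)=1,\qquad G_k'(1)=J_k,\qquad G_k''(1)=\tfrac{d-1}{d+1}J_k(J_k-1).$$

The Funk–Hecke formula gives $t^s=\sum_k\pi_s(k)G_k(t)$, where

$$\pi_s(k)=n_k\,\frac{s!\,\Gamma(d/2)}{2^s\,(\frac{s-k}2)!\;\Gamma(\frac{s+k+d}2)} \tag{5}$$

if $s-k$ is even and nonnegative, and $\pi_s(k)=0$ otherwise. Taking $t=1$ shows that $\pi_s$ is a probability distribution. Therefore

$$g=\sum_k\hat c_kG_k,\qquad\text{where }\ \hat c_k=\sum_sc_s\pi_s(k).$$

We write $\tau_k=\sum_{j>k}\hat c_j$ for the spectral tail.

**Lemma 1 (From Hermite degree to harmonic degree).**

(i) $\pi_s(k)/n_k\le1/B_k$.

(ii) If $k\sim\pi_s$, then $J_k$ has mean $s$ and variance $2s(s-1)/(d-1)$.

(iii) For $k\ge0$ and $\varepsilon\in(0,1)$,

$$\tau_k\le\sum_{s>(1-\varepsilon)J_{k+1}}c_s+\frac C{\varepsilon^2d}J_{k+1}^{-3/2}.$$

*Proof.* By (5), replacing $k$ by $k+2$ multiplies $\pi_s(k)/n_k$ by $(s-k)/(s+k+d)<1$. Hence $1\ge B_k\pi_s(k)/n_k$, which is (i). For (ii), differentiate the expansion of $t^s$ once and twice at $t=1$.

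If $s\le(1-\varepsilon)J_{k+1}$, Chebyshev's inequality gives

$$\sum_{j>k}\pi_s(j)\le\frac{2s^2}{(d-1)\varepsilon^2J_{k+1}^2}.$$

Multiplying by $c_s$ and summing with (2) proves (iii). ∎

## IV. Pruning and the order of the loss

We first bound the loss of pruning (Lemma 2). We then find targets that resist compression (Lemma 3).

**Lemma 2 (Pruning).** Let $D=n_0+\dots+n_k\le M$. Every target has $M$ neurons whose span contains a network with loss at most

$$\frac{N-M}{(M+1-D)(N-D)}\,\tau_k.$$

*Proof.* Define $U:\mathbb R^N\to L_2$ by $Ue_n=\sqrt{|a_n|/N}\,\sigma(\langle w_n,\cdot\rangle)$. By (A-$a$), $f_{\mathsf W}=Uz$ with $|z|\le1$. Let $\ell$ be the list of eigenvalues of $H=U^*U$, and let $\mathsf e_r$ be the $r$-th elementary symmetric polynomial. If $H$ has rank at most $M$, the loss can be made zero, so assume otherwise.

For $|S|=M$, let $L_S$ be the squared distance from $f_{\mathsf W}$ to the span of $\{Ue_n\}_{n\in S}$. We have $\sum_S\det H_{SS}=\mathsf e_M(\ell)$. Exterior multiplication by $z$ has norm at most one. Writing $e_S=\bigwedge_{n\in S}e_n$, we obtain

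$$\sum_S\det(H_{SS})L_S=\sum_S\big\|(\wedge^{M+1}U)(z\wedge e_S)\big\|^2\le\|\wedge^{M+1}U\|_{\mathsf F}^2=\mathsf e_{M+1}(\ell).$$

Thus $\min_SL_S\le\mathsf e_{M+1}(\ell)/\mathsf e_M(\ell)$.

Split $\ell$ into its $D$ largest entries $\ell'$ and the remaining entries $\ell''$. The expansion of $g$ writes $H$ as a sum of two positive semidefinite matrices, one of rank at most $D$ and one of trace at most $\tau_k$. Hence $\mathsf e_1(\ell'')\le\tau_k$. For $r\ge M-D$, Newton's inequalities give

$$\mathsf e_{r+1}(\ell'')\le\frac{(N-D-r)_+}{(r+1)(N-D)}\,\mathsf e_1(\ell'')\,\mathsf e_r(\ell'')\le\frac{(N-M)\tau_k}{(M+1-D)(N-D)}\,\mathsf e_r(\ell'').$$

Inserting this in $\mathsf e_{M+1}(\ell)=\sum_{i\le D}\mathsf e_i(\ell')\,\mathsf e_{M+1-i}(\ell'')$ proves the claim. ∎

**Lemma 3 (Well-conditioned weights).** There are an integer $j\le CJ$ and unit vectors $w_1,\dots,w_{2M}$ such that $(\langle w_n,w_{n'}\rangle^i)_{n,n'}\succeq I/48$ for every integer $i\ge j$.

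*Proof.* Put $k_0=200K$ and $j=\lceil2J_{k_0}\rceil$. By (3), $B_{k_0}>100M$. Let $\xi(v)$ be a finite-dimensional feature map of the kernel $\sum_{k\ge k_0}\pi_j(k)G_k$.

By Lemma 1(ii), $J_k$ has mean $j$ and second moment at most $3j^2$ under $\pi_j$. The Paley–Zygmund inequality then gives $|\xi(v)|^2=\sum_{k\ge k_0}\pi_j(k)\ge1/12$. By Lemma 1(i), $\|\mathbb E\,\xi(v)\xi(v)^\top\|_{\rm op}<1/(100M)$ for uniform $v$.

Let $\Xi$ have $r$ independent columns $\xi(v)$. By the law of large numbers, for large $r$ some realization satisfies $\|\Xi\|_{\mathsf F}^2\ge8M\|\Xi\|_{\rm op}^2$. The restricted invertibility theorem of Bourgain and Tzafriri, in the form of [21], states that any matrix $\Xi$ with $r$ columns has $\lfloor\|\Xi\|_{\mathsf F}^2/(4\|\Xi\|_{\rm op}^2)\rfloor$ columns whose Gram matrix is at least $\frac{\|\Xi\|_{\mathsf F}^2}{4r}I$. We obtain $2M$ points whose Gram matrix is at least $I/48$.

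Adding the positive semidefinite terms with $k<k_0$ proves the claim for $i=j$. For $i>j$, take the Schur product with $(\langle w_n,w_{n'}\rangle^{i-j})$, which is positive semidefinite with unit diagonal. ∎

These two lemmas determine the order of the loss.

**Theorem 1 (Order of the worst-case loss).** Assume (A-$x$), (A-$\sigma$) and (A-$a$). For all $d\ge2$ and $1\le M<N\le\infty$,

$$c\Big(\frac1M-\frac1N\Big)J^{-3/2}\le\mathcal E(N,M,d)\le C\Big(\frac1M-\frac1N\Big)J^{-3/2}.$$

The upper bound is attained by pruning and refitting. The lower bound holds even if $f_{\mathsf V}$ may be any sum of $M$ square-integrable ridge functions.

*Proof.* It suffices to treat finite $N$. If $M=1$, then $J=1$ and the zero network gives the upper bound. Otherwise, take the largest $k$ with $n_0+\dots+n_k\le M/2$. Then $B_{k+1}>M/4$, so (3) gives $K\le7(k+1)$ and $J\le49J_{k+1}$. Lemma 2 and Lemma 1(iii), with $\varepsilon=1/2$, give the upper bound.

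For the lower bound, let $N'=\min(N,2M)$, and let the target be the average of $N'$ of the neurons from Lemma 3. Fix $i\ge j$ and view its Hermite component of degree $2i$ as a $d^i\times d^i$ matrix. This matrix has $N'$ singular values of size at least $\sqrt{c_{2i}}/(48N')$. The corresponding matrix of a sum of $M$ ridge functions has rank at most $M$. By the Eckart–Young theorem, the loss is at least

$$\frac{N'-M}{(48N')^2}\sum_{i\ge j}c_{2i}.$$

We conclude by (2) and the inequality $(N'-M)/N'^2\ge\frac14(1/M-1/N)$. ∎

## V. The sharp constant

The preceding lower bound loses constants for two reasons. It ignores the cost of reproducing the total mass of the target. It also uses only tensors whose square flattening has rank above $M$.

To recover both losses, we build the target from many randomly rotated copies of a small regular simplex. The neurons of each copy share a common component, as they do in the mean-field limit of [1]. We prove a lower bound for one copy (Lemma 4), and then show that these bounds add up for every compressed network (Lemmas 5–7).

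Fix $\alpha>0$ and $\varepsilon\in(0,1/10)$, and consider a sequence with

$$d\to\infty,\qquad\log M/\log^2d\to\infty,\qquad N/M\to1+\alpha. \tag{6}$$

Until the end of the proof of Theorem 2, $d$ is large and constants may depend on $\alpha$ and $\varepsilon$. We write $\mathsf{negl}$ for a quantity that is $O(d^{-r})$ for every $r$. Since $M<B_K\le d^K$, the number $\kappa=\min(K,d-1)$ satisfies $\kappa\gg\log d$. Thus $e^{-c\kappa}=\mathsf{negl}$. Set

$$k_*=\lceil(1+\varepsilon)K\rceil,\qquad\Lambda=(1+\varepsilon)J_{k_*},\qquad\tau=\frac\gamma3\Lambda^{-3/2}.$$

Then $K\le J\le\Lambda\le(1+\varepsilon)^4J\le2J$.

Let $\mathcal F$ be the reproducing kernel Hilbert space of $g$ on the sphere. Its norm satisfies

$$\|\phi\|_{\mathcal F}^2=\sum_{k:\,\hat c_k>0}\frac{n_k}{\hat c_k}\|\Pi_k\phi\|_2^2,\qquad\Big\|\sum_s\langle S_s,v^{\otimes s}\rangle\Big\|_{\mathcal F}^2\le\sum_s\frac{\|S_s\|_{\mathsf F}^2}{c_s}, \tag{7}$$

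where the $S_s$ are tensors of even order $s$. A measure $\rho$ acts on $\mathcal F$ as the inner product with an element of norm $\|\rho\|$. Hence, for all $\Phi\in\mathcal F$,

$$\|\rho\|^2/\tau\ge2\rho(\Phi)-\tau\|\Phi\|_{\mathcal F}^2. \tag{8}$$

We now choose, independently of $d$ and in this order:

1. a number $R$ with $e^{-R^2/2}\le\varepsilon$;
2. a number $A$ and finitely many smooth functions $\omega_i\ge0$, supported in disjoint intervals $(\theta_i,\theta_i+\varepsilon/R^2)\subset(1,A)$, with $\sum_i\omega_i(\theta)\le\frac32\theta^{-5/2}$ and $\sum_i\int\omega_i\ge1-\varepsilon$;
3. an integer $q$ that a Poisson variable of mean $AR^2/2$ exceeds with probability at most $\varepsilon$.

On the sphere, use the coordinates $t=v_d$ and $y=\sqrt\Lambda\,(v_1,\dots,v_{d-1})/t$. A *basic function* is a function

$$\psi(v)=\Omega_i(t)\,y^\beta,\qquad\Omega_i(t)=\frac2\Lambda\sum_{s\text{ even}}\omega_i(s/\Lambda)\,t^s,$$

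where $\beta$ is a multi-index with $|\beta|\le2q$. Basic functions are even polynomials in $v$, and there are at most $Cd^{2q}$ of them. The *cluster* consists of the points $u_l$, $l\in[N_0]$, with $t>0$ and $y=Re_l$.

**Lemma 4 (One cluster).** Every basic function satisfies $\|\psi\|_{\mathcal F}^2\le C/\tau$. Moreover, there is a constant $N_0$ with the following property. Given $m\le N_0$ points with $t\ne0$, some linear combination $\phi$ of basic functions, with coefficients bounded by $C$, vanishes at these points and satisfies

$$2\sum_l\phi(u_l)-\tau\|\phi\|_{\mathcal F}^2\ge(1+2\alpha)N_0-(1+\alpha)^2m-9(1+\alpha)\varepsilon N_0.$$

*Proof.* For a polynomial $F=\sum_\beta F_\beta y^\beta$, put $|F|_\theta^2=\sum_\beta F_\beta^2\,\beta!\,\theta^{-|\beta|}$. This is the squared norm in the reproducing kernel Hilbert space of $e^{\theta\langle y,y'\rangle}$, and it is nonincreasing in $\theta$.

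For fixed $s\in[\Lambda,A\Lambda]$, the monomials $t^sy^\beta$ correspond to orthogonal symmetric tensors of order $s$. Their squared norms are

$$\Lambda^{|\beta|}\,\beta!\,(s-|\beta|)!/s!=(1+o(1))\,\beta!\,(s/\Lambda)^{-|\beta|}.$$

By (2) and (7), polynomials $F_i$ of degree at most $2q$ therefore satisfy

$$\tau\Big\|\sum_i\Omega_iF_i\Big\|_{\mathcal F}^2\le(1+o(1))\sum_i|F_i|_{\theta_i}^2\int\tfrac23\theta^{5/2}\omega_i^2\,d\theta\le(1+o(1))\max_i|F_i|_{\theta_i}^2. \tag{9}$$

This proves the first claim.

For each $i$, define the feature vector

$$E_i(y)=\Big((\theta_i/2)^{r/2}\,y^{\otimes r}/\sqrt{r!}\Big)_{0\le r\le q}.$$

Let $P_i$ project onto the span of the values of $E_i$ at the $m$ given points. The vectors $\xi_l=e^{-\theta_iR^2/4}E_i(Re_l)$ have a common squared norm of at least $1-\varepsilon$. Their pairwise inner products equal $e^{-\theta_iR^2/2}\le\varepsilon$. Hence their Gram matrix is at least $(1-2\varepsilon)I$. Let $Q_i$ project onto an $(N_0-m)$-dimensional subspace of $\operatorname{span}\{\xi_l\}\cap\ker P_i$, and set

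$$\phi=\sum_i\Omega_i(t)\Big(\alpha\,|(I-P_i)E_i(y)|^2+|Q_iE_i(y)|^2\Big).$$

This function vanishes at the given points.

We have $I-P_i\succeq Q_i$ and $\sum_l|Q_i\xi_l|^2\ge(1-2\varepsilon)(N_0-m)$. On the cluster, $t^2=(1+R^2/\Lambda)^{-1}$, so $\Omega_i(t)\to\int\omega_i(\theta)e^{-\theta R^2/2}d\theta$. For large $d$, it follows that $\Omega_i(t)\ge(1-\varepsilon)e^{-\theta_iR^2/2}\int\omega_i$. Therefore

$$\sum_l\phi(u_l)\ge(1-4\varepsilon)(1+\alpha)(N_0-m). \tag{10}$$

To bound the norm, write $\phi=\phi_0+\sum_i\Omega_iF_i$, where

$$\phi_0=\alpha\sum_i\Omega_i|E_i|^2,\qquad F_i=\langle E_i,(Q_i-\alpha P_i)E_i\rangle.$$

The vector $E_i\otimes E_i$ is a truncation of a feature map of $e^{\theta_i\langle y,y'\rangle}$. Hence

$$|F_i|_{\theta_i}^2\le\|Q_i-\alpha P_i\|_{\mathsf F}^2\le N_0-m+\alpha^2m.$$

Each $|E_i|^2$ is a fixed polynomial in $|y|^2$. Together with the last bound, this shows that the coefficients of $\phi$ are bounded.

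Finally, $|y|^2=\Lambda(t^{-2}-1)$. Multiplying $\sum_s\omega(s/\Lambda)t^s$ by $|y|^2$ replaces $\omega(\theta)$ by the difference quotient $\Lambda(\omega(\theta+2/\Lambda)-\omega(\theta))$. Since the $\omega_i$ are smooth, $\phi_0$ is a combination of even powers $t^s$, $s\le A\Lambda$, with coefficients $O(1/\Lambda)$. By (7), $\tau\|\phi_0\|_{\mathcal F}^2$ is bounded by a constant that does not depend on $N_0$. For $N_0$ large enough, (9) and the triangle inequality give

$$\tau\|\phi\|_{\mathcal F}^2\le N_0-m+\alpha^2m+\varepsilon N_0.$$

Combining this with (10) completes the proof. ∎

Rotated copies of these functions overlap through their harmonics of low degree. We remove those harmonics by setting $\psi^>=\sum_{k>k_*}\Pi_k\psi$, and we compare the result with a function supported near the cluster.

Let $r_0^2=\sqrt{\kappa\log d}/\Lambda$, and define the double cap $\mathcal C=\{1-t^2<r_0^2\}$. The set $\{1-t^2<r^2\}$ has measure at most $r^{d-1}$. Also, $r_0^2(1+K/(d-1))^2\le C\sqrt{\log d/\kappa}\to0$. By (4),

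$$M(2r_0)^{d-1}=\mathsf{negl}. \tag{11}$$

Fix a smooth function $\chi_0$ that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. Put $\chi=\chi_0((1-t^2)/r_0^2)$. Since $\Lambda r_0^2\to\infty$, we have $\chi=1$ on the cluster.

**Lemma 5 (Removing the low degrees).** Let $\psi$ be a basic function, and let $\zeta=\psi^>-\chi\psi$. The following bounds hold uniformly in $\psi$.

(i) For $h\in\mathcal F$ and a Haar orthogonal matrix $O$,

$$\mathbb E\langle h,\psi^>\circ O^{-1}\rangle_{\mathcal F}^2\le\frac{\mathsf{negl}}{\tau M}\|h\|_{\mathcal F}^2.$$

(ii) Both $F=\zeta$ and $F=\Lambda^{-1}\Delta\zeta$ satisfy $\|F\|_\infty\le\mathsf{negl}$ and $\|F\|_2^2\le\mathsf{negl}/M$.

*Proof.* The rotation generators $\mathcal D_{ab}=v_a\partial_b-v_b\partial_a$ commute with $\Pi_k$, and $\Delta=\sum_{a<b}\mathcal D_{ab}^2$. On harmonics of degree $k$ they have norm at most $k$, in both $L_2$ and $L_\infty$, by Bernstein's inequality for trigonometric polynomials. For $l<d$, direct differentiation gives

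$$\Lambda^{-1/2}\mathcal D_{ld}(t^sy^\beta)=\frac{s-|\beta|}\Lambda\,t^sy^{\beta+e_l}-\beta_l\,t^sy^{\beta-e_l}. \tag{12}$$

Let $s\in[\Lambda,A\Lambda]$ and $|\beta|\le2q$. By induction, $t^sy^\beta$ is a combination of boundedly many terms with bounded coefficients, each obtained from $t^s$ by applying at most $2q$ operators $\Lambda^{-1/2}\mathcal D_{ld}$. Define

$$\lambda_k=1+\frac{(d-1)J_k}\Lambda\ge\frac{k^2}\Lambda,\qquad\bar\pi(k)=\frac1\Lambda\sum_{s\in[\Lambda,A\Lambda],\ s\text{ even}}\pi_s(k).$$

Since $\Pi_kt^s=\pi_s(k)G_k$ and $\|G_k\|_2^2=1/n_k$, Lemma 1(i) gives

$$\|\Pi_k\psi\|_\infty\le C\lambda_k^q\,\bar\pi(k),\qquad\|\Pi_k\psi\|_2^2\le C\lambda_k^{2q}\,\bar\pi(k)/B_k. \tag{13}$$

*High degrees.* For $k>k_*$ we have $\lambda_k\le d(k/K)^2$. By (3),

$$\lambda_k^{2q+2}M/B_k\le(4d)^{2q+2}(1+\varepsilon/2)^{4q+4-\kappa}=\mathsf{negl}.$$

Thus, uniformly in $k>k_*$,

$$\lambda_k^2\|\Pi_k\psi\|_2^2\le\mathsf{negl}\cdot\bar\pi(k)/M. \tag{14}$$

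By Schur orthogonality and (7), the expectation in (i) equals

$$\sum_{k>k_*,\ \hat c_k>0}\|\Pi_kh\|_{\mathcal F}^2\,\|\Pi_k\psi\|_2^2/\hat c_k.$$

Since $\hat c_k\ge c\tau\bar\pi(k)$ by (2), claim (i) follows from (14). Summing (14) also shows that $\psi^>$ and $\Lambda^{-1}\Delta\psi^>$ have squared $L_2$ norms at most $\mathsf{negl}/M$.

*Low degrees.* Put $\bar k=(1+\varepsilon/4)k_*$ and $x=(1+(d-3)/\bar k)^2-1\ge d/K$. Let $k+2\le\bar k$. The formula $n_k=\frac{2k+d-2}{d-2}\binom{k+d-3}k$ gives $n_{k+2}/n_k\ge1+x$. For $s\ge\Lambda$ we have $s-k\ge(1+\varepsilon)k_*(k_*-1)/(d-1)$, and hence

$$\frac{2k+d}{s-k}\le(1+o(1))\frac{(1+\varepsilon/4)^2}{1+\varepsilon}\,x\le(1-c)x.$$

For even $k$ and $s$, formula (5) now yields

$$\frac{\pi_s(k+2)}{\pi_s(k)}\ge\frac{1+x}{1+(1-c)x}\ge1+c'\min(1,d/K).$$

Iterating $r=\lfloor\varepsilon k_*/8\rfloor$ times gives $\pi_s(k)\le e^{-c\kappa}\pi_s(k+2r)$ for all $k\le k_*$. Therefore $\sum_{k\le k_*}\bar\pi(k)=\mathsf{negl}$. For these degrees $\lambda_k\le d$. By (13), the functions $\psi-\psi^>$ and $\Lambda^{-1}\Delta(\psi-\psi^>)$ are bounded by $\mathsf{negl}$.

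*Localization.* For $|\beta|\le2q+2$ and $s\ge\Lambda$,

$$|t^sy^\beta|\le|t|^{s-|\beta|}\big(\Lambda(1-t^2)\big)^{|\beta|/2}\le Ce^{-\Lambda(1-t^2)/4}.$$

The generators with $a,b<d$ fix $t$ and rotate $y$. Together with (12), this shows that $\psi$ and its first two derivatives under any $\Lambda^{-1/2}\mathcal D_{ab}$ obey the same bound. The corresponding derivatives of $\chi$ are bounded by $C$.

Since $\Lambda r_0^2\gg\log d$, the functions $(1-\chi)\psi$ and $\Lambda^{-1}\Delta((1-\chi)\psi)$ are bounded by $\mathsf{negl}$. The functions $\chi\psi$ and $\Lambda^{-1}\Delta(\chi\psi)$ are bounded by $Cd^2$ and vanish outside $\mathcal C$. By (11), their squared $L_2$ norms are at most $\mathsf{negl}/M$.

Claim (ii) follows by writing $\zeta=(1-\chi)\psi-(\psi-\psi^>)$ for the supremum norm, and $\zeta=\psi^>-\chi\psi$ for the $L_2$ norm. ∎

A small test function need not have a small integral against a network with huge coefficients. The next lemma deals with this. Let $\mathcal R$ be the set of signed measures $\rho$ supported on at most $2N$ points, with $\|\rho\|^2\le\tau N^2/M$.

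**Lemma 6 (Controlling unbounded coefficients).** Let $p=d^2$. For every $\rho\in\mathcal R$ and every smooth even function $\Psi$ on the sphere,

$$|\rho(\Psi)|\le CdM\big(\|\Psi\|_p+\Lambda^{-1}\|\Delta\Psi\|_p\big).$$

*Proof.* Symmetrize $\rho$ under $v\mapsto-v$. This preserves $\rho(\Psi)$, does not increase $\|\rho\|$, and leaves at most $4N$ atoms. Let $\varphi_r$ be the density of $\mathcal N(0,rI_d)$, and define $S(r)\ge0$ by

$$S(r)^2=\iint e^{-|v-v'|^2/(4r)}d\rho\,d\rho=\sum_{s\text{ even}}\frac{e^{-1/(2r)}}{(2r)^s\,s!}\|T_s(\rho)\|_{\mathsf F}^2.$$

Integrate term by term, using $\Gamma(s-3/2)/s!\le Cc_s$ for even $s\ge2$, and $\Lambda\ge1$ for $s=0$. This gives

$$\int_0^\infty r^{1/2}e^{-\Lambda r}S(r)^2\,dr\le C\|\rho\|^2. \tag{15}$$

A Gaussian integral shows that $\|\rho*\varphi_r\|_{L_2(\mathbb R^d)}=(4\pi r)^{-d/4}S(r)$. Next, let $\xi_v=\sqrt{\varphi_r(\cdot-v)}$. The operator $H=\int\xi_v\otimes\xi_v\,d\rho$ on $L_2(\mathbb R^d)$ has rank at most $4N$ and Frobenius norm $S(r)$. Its trace norm is therefore at most $\sqrt{4N}\,S(r)$. For bounded $F$, viewed as a multiplication operator, $\int F\,(\rho*\varphi_r)=\operatorname{tr}(FH)$. Hence $\|\rho*\varphi_r\|_{L_1(\mathbb R^d)}\le\sqrt{4N}\,S(r)$.

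With $p'=p/(p-1)$, Hölder's inequality gives

$$\|\rho*\varphi_r\|_{L_{p'}(\mathbb R^d)}\le(4N)^{1/2-1/p}\,r^{-d/(2p)}S(r).$$

Since $d/p\le1/4$, the Cauchy–Schwarz inequality and (15) yield

$$\int_0^\infty e^{-\Lambda r}\|\rho*\varphi_r\|_{L_{p'}(\mathbb R^d)}\,dr\le CN^{1/2-1/p}\Lambda^{-1/4+d/(2p)}\|\rho\|. \tag{16}$$

Extend $\Psi$ to $\mathbb R^d$ by $\tilde\Psi(z)=\Psi(z/|z|)\,\chi_0(\Lambda(|z|-1)^2)$. Its support lies in a shell of volume at most $C^d\Lambda^{-1/2}$. Let $F=(\Lambda-\frac12\Delta_{\mathbb R^d})\tilde\Psi$. In polar coordinates we find

$$\|F\|_{L_p(\mathbb R^d)}\le Cd\,\Lambda^{1-1/(2p)}\big(\|\Psi\|_p+\Lambda^{-1}\|\Delta\Psi\|_p\big).$$

The resolvent identity $\tilde\Psi=\int_0^\infty e^{-\Lambda r}\,\varphi_r*F\,dr$ and (16) now give

$$|\rho(\Psi)|\le Cd\sqrt N\,\Lambda^{3/4}\|\rho\|\Big(\frac{\Lambda^{(d-1)/2}}N\Big)^{1/p}\big(\|\Psi\|_p+\Lambda^{-1}\|\Delta\Psi\|_p\big).$$

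By (4) and $B_{K-1}\le M$, we have $J\le(d-1)M^{2/(d-1)}$. So the factor with exponent $1/p$ is at most $(2d)^{d/(2p)}\le C$. Finally, $\sqrt N\Lambda^{3/4}\|\rho\|\le CM$ on $\mathcal R$. ∎

We now place $N_1=\lfloor N/N_0\rfloor$ copies of the cluster. Given orthogonal matrices $O_j$, $j\in[N_1]$, write $F_j=F\circ O_j^{-1}$ for a function $F$. Call $j$ *isolated* if $O_j\mathcal C$ meets no other $O_l\mathcal C$.

**Lemma 7 (Decoupling the clusters).** The matrices $O_j$ can be chosen so that the following hold, where $\psi,\psi'$ range over the basic functions and $\zeta=\psi^>-\chi\psi$.

(i) All but $o(M)$ indices are isolated.

(ii) $\displaystyle\sum_\psi\sup_{\rho\in\mathcal R}\sum_j\min(1,|\rho(\zeta_j)|)=o(M)$.

(iii) $\displaystyle\sum_{\psi,\psi'}\ \sup_{z,z'\in[-1,1]^{N_1}}\Big|\sum_{j\ne l}z_jz'_l\langle\psi_j^>,\psi_l'^>\rangle_{\mathcal F}\Big|=o(M/\tau)$.

*Proof.* Take the $O_j$ independent and Haar distributed. By Markov's inequality, it suffices to prove the three bounds in expectation. There are polynomially many basic functions, so it is enough to gain a factor $\mathsf{negl}$ in each summand of (ii) and (iii).

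The expected number of indices that are not isolated is at most $N_1^2(2r_0)^{d-1}$. Thus (i) follows from (11).

For the other claims, we use symmetrization and contraction [22, Lemma 6.3 and Theorem 4.12]. Let $\vartheta$ be 1-Lipschitz with $\vartheta(0)=0$, and let $\eta_j$ be independent uniform signs. For a bounded class of functions $Y$,

$$\mathbb E\sup_Y\sum_j\vartheta(Y(O_j))\le\sup_Y\sum_j\mathbb E\,\vartheta(Y(O_j))+4\,\mathbb E\sup_Y\Big|\sum_j\eta_jY(O_j)\Big|. \tag{17}$$

For (ii), take $\vartheta=\min(1,|\cdot|)$ and $Y(O_j)=\rho(\zeta_j)$. For fixed $\rho\in\mathcal R$, we have $\rho(\zeta_j)=\rho(\psi_j^>)$ unless $O_j\mathcal C$ contains an atom of $\rho$. By (11) and Lemma 5(i),

$$\mathbb E\,\vartheta(\rho(\zeta_j))\le2Nr_0^{d-1}+\mathbb E|\rho(\psi_j^>)|=\mathsf{negl}.$$

Let $Z=\sum_j\eta_j\zeta_j$. By Lemma 6, the last term of (17) is at most $CdM\,\mathbb E(\|Z\|_p+\Lambda^{-1}\|\Delta Z\|_p)$. At each point $v$, Lemma 5(ii) shows that $Z(v)$ is a sum of independent centered variables bounded by $b=\mathsf{negl}$, with total variance $V=\mathsf{negl}$. Bernstein's tail bound gives

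$$(\mathbb E|Z(v)|^p)^{1/p}\le Cp(\sqrt V+b)=\mathsf{negl}.$$

The same holds for $\Lambda^{-1}\Delta Z(v)$. Integrating over $v$ proves (ii).

For (iii), let $W<\infty$ be the largest expectation of a summand. For a uniformly random subset $S\subset[N_1]$, we have $\sum_{j\ne l}=4\,\mathbb E_S\sum_{j\in S,\,l\notin S}$. Fix $S$ and condition on $(O_l)_{l\notin S}$. After maximizing over $z$, we must bound

$$\sup_h\sum_{j\in S}|\langle\psi_j^>,h\rangle_{\mathcal F}|,\qquad\text{where }h=\sum_{l\notin S}z'_l\psi_l'^>.$$

Apply (17) with $\vartheta=|\cdot|$, and let $\delta=\mathsf{negl}/(\tau M)$ be the factor in Lemma 5(i). The first term is at most $N_1\sqrt\delta\,\sup_h\|h\|_{\mathcal F}$. Expanding the square and using Lemma 4 gives $\mathbb E\sup_h\|h\|_{\mathcal F}^2\le CN_1/\tau+W$. The second term is at most

$$4\sum_{l\notin S}\mathbb E\Big|\sum_{j\in S}\eta_j\langle\psi_j^>,\psi_l'^>\rangle_{\mathcal F}\Big|\le CN_1\sqrt{N_1\delta/\tau}.$$

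Thus $W'=\tau W/M$ satisfies $W'\le\mathsf{negl}\cdot\sqrt{1+W'}$. It follows that $W'=\mathsf{negl}$, which proves (iii). ∎

We can now add up the bounds of the individual clusters.

**Theorem 2 (Sharp worst-case loss).** Assume (A-$x$), (A-$\sigma$) and (A-$a$). Let $d\to\infty$, $\log M/\log^2d\to\infty$ and $\limsup M/N<1$, where $N=\infty$ is allowed. Then

$$\mathcal E(N,M,d)=\frac{1+o(1)}{3\pi\sqrt{2\pi}}\Big(\frac1M-\frac1N\Big)J^{-3/2}.$$

The upper bound is attained by pruning and refitting.

*Proof.* For the upper bound, take $k=\lfloor(1-\varepsilon)K\rfloor$ in Lemma 2. By (3), $D\le2B_k=o(B_{K-1})=o(M)$. Also, $J_{k+1}\ge(1-\varepsilon)^2J$. Lemma 1(iii) and (2) give

$$\tau_k\le(1+o(1))\frac\gamma3\big((1-\varepsilon)^3J\big)^{-3/2}.$$

Now let $\varepsilon\to0$.

For the lower bound, pass to a subsequence on which $N/M$ converges in $(1,\infty]$. If the limit is infinite, use monotonicity to replace $N$ by $\lfloor(1+\alpha)M\rfloor$, and let $\alpha\to\infty$ at the end. We may therefore assume (6).

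Take the matrices of Lemma 7. The target has weight vectors $O_ju_l$ with scaling coefficient one, and any remaining neurons have coefficient zero. Given a compressed network, let $\rho$ be the measure of $N(f_{\mathsf W}-f_{\mathsf V})$, so that $L(\mathsf V,\mathsf W)=\|\rho\|^2/N^2$. If $\rho\notin\mathcal R$, the loss exceeds $\tau/M$, which is more than we need. Assume that $\rho\in\mathcal R$.

Call $j$ *good* if it is isolated and $|\rho(\zeta_j)|<1$ for every basic function. By Lemma 7(i)–(ii), all but $o(M)$ indices are good. Let $m_j$ count the compressed neurons in $O_j\mathcal C$. The good caps are disjoint, so $\sum_{j\text{ good}}m_j\le M$.

For each good $j$ with $m_j\le N_0$, Lemma 4, rotated by $O_j$, gives a function $\phi_j$ that vanishes at these $m_j$ neurons. The only target neurons in $O_j\mathcal C$ are those of cluster $j$. Hence

$$\rho(\chi_j\phi_j)=\sum_l\phi_j(O_ju_l).$$

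Let $\Phi=\sum_j\phi_j^>$, where the sum runs over these indices. The $\phi_j$ have bounded coefficients, and removing harmonics does not increase the norm (7). Lemma 7(ii)–(iii) therefore gives

$$\rho(\Phi)\ge\sum_j\sum_l\phi_j(O_ju_l)-o(M),\qquad\tau\|\Phi\|_{\mathcal F}^2\le\sum_j\tau\|\phi_j\|_{\mathcal F}^2+o(M).$$

Both error terms are uniform over the compressed network.

Insert these bounds in (8) and apply Lemma 4. The expression $(1+2\alpha)N_0-(1+\alpha)^2m_j$ is negative when $m_j>N_0$, so we may extend the sum to all good indices. This gives

$$\frac{\|\rho\|^2}\tau\ge(1+2\alpha)N-(1+\alpha)^2M-9(1+\alpha)\varepsilon N-o(M).$$

Dividing by $N^2$ and using $N/M\to1+\alpha$, we obtain

$$L(\mathsf V,\mathsf W)\ge\frac\tau M\Big(\frac\alpha{1+\alpha}-9\varepsilon-o(1)\Big).$$

Here $\tau\ge(1+\varepsilon)^{-6}\frac\gamma3J^{-3/2}$ and $\frac1M-\frac1N\sim\frac\alpha{(1+\alpha)M}$. Letting $\varepsilon\to0$ completes the proof. ∎

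It remains to express the two theorems directly in terms of $M$ and $d$.

**Corollary 1 (Explicit rates).** Assume (A-$x$), (A-$\sigma$) and (A-$a$). With universal constants,

$$\frac{\mathcal E(N,M,d)}{1/M-1/N}\asymp\begin{cases}\Big(1+\dfrac{\log M}{\log(2d/\log M)}\Big)^{-3/2},&2\le M\le e^d,\\[3mm] d^{-3/2}M^{-3/(d-1)},&M\ge e^d.\end{cases}$$

If $d\to\infty$ and $\limsup M/N<1$, then

$$\frac{\mathcal E(N,M,d)}{1/M-1/N}\sim\frac1{3\pi\sqrt{2\pi}}\times\begin{cases}\Big(\dfrac{\log(d/\log M)}{\log M}\Big)^{3/2},&\log^2d\ll\log M\ll d,\\[3mm] e^3\,d^{-3/2}M^{-3/(d-1)},&\log M\gg d.\end{cases}$$

In particular, the lower and upper limits of $M^{1+3/(d-1)}\mathcal E(\infty,M,d)$ as $M\to\infty$ are both asymptotic to $\frac{e^3}{3\pi\sqrt{2\pi}}\,d^{-3/2}$ as $d\to\infty$.

*Proof.* We invert $B_{K-1}\le M<B_K$. If $M\le e^d$, then (4) gives $K\le Cd$, so $J\asymp K$. For $1\le k\le Cd$ we have $\log B_k\asymp k\log(2+d/k)$. Hence $K\asymp1+\log M/\log(2d/\log M)$.

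If $M\ge e^d$, then $B_K\le2^{K+d-1}$ gives $K\ge cd$. By (4), $K\asymp dM^{1/(d-1)}$, and $J\asymp K^2/d$. Theorem 1 now gives the first display.

If $\log^2d\ll\log M\ll d$, then $1\ll K\ll d$ and $\log M\sim K\log(d/K)$. Thus $J\sim K\sim\log M/\log(d/\log M)$. If $\log M\gg d$, then $K\gg d$, and Stirling's formula gives $M^{1/(d-1)}\sim eK/d$. Thus $J\sim dM^{2/(d-1)}/e^2$. Theorem 2 gives the second display.

For the last claim, choose for each $d$ a value $M\ge e^{d^2}$ at which the lower limit, or the upper limit, is attained up to a factor $1+1/d$. Then apply the second display. ∎

## VI. Conclusion

For bias-free two-layer ReLU networks with Gaussian inputs, the worst-case compression loss has order $(1/M-1/N)J^{-3/2}$ for all widths and all $d\ge2$. When $d\to\infty$, $\log M\gg\log^2d$ and $M/N$ stays away from one, the leading constant is $1/(3\pi\sqrt{2\pi})$, and pruning attains it.

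We have not determined the constant outside this regime. In particular, for widths polynomial in $d$ our decoupling argument does not apply, because it loses powers of $d$. Other natural questions concern targets with biases and non-Gaussian inputs.
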